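# Matching Before Sampling: Minimax Design of Survey Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A survey experiment samples $n$ participants from $N$ eligible units and randomizes their treatments. We ask how closely it can approach the efficiency bound when both steps are designed together. Suppose that $N\ge 2n$, that covariates in $[0,1]^v$ are observed for the whole pool, and that sampling and treatment probabilities are constant. Let outcome levels be $s$-Hölder and treatment effects be $t$-Hölder in $w$ known covariates, with $2s\ne v$ and $2t\ne w$. Over all such designs with fixed arm sizes and all estimators, the minimax excess in normalized mean squared error is
$$N^{-2s/v}+n^{-2t/w}+n^{-1}.$$
This holds up to a power of $\log n$, and up to a constant unless $N$ is near one critical power of $n$, where an unbounded factor can be necessary. The curse of dimensionality in outcome levels is therefore governed by the size of the pool. A polynomial time design attains these bounds with the difference in means, by recursively matching the pool and then sampling whole groups. By contrast, after simple random or finely stratified sampling, no assignment rule or estimator improves on $n^{-2s/v}$, however large the pool.

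## 1 Introduction

Experimenters often hold covariates for many more people than they can afford to enroll. Cytrynbaum (2021) describes a cash transfer study that enrolled 3,000 of 14,573 eligible people, and an information experiment that enrolled 11,262 members of a panel of about 200,000. How much precision can be gained from the units that never participate?

His answer is a two-stage design. Participants are sampled by fine stratification, then matched to each other for treatment assignment. This is first-order efficient, and the pool reduces the variance due to treatment effect heterogeneity. In his nine applications, however, covariates predict little heterogeneity. Stratified assignment lowers the standard deviation by 14% on average, and stratified sampling adds only 0.3%. The covariates mainly predict outcome *levels*, which must still be balanced using the $n$ participants alone. That task faces a severe curse of dimensionality (Cytrynbaum, 2026).

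We show that the pool has a second use, which this design forgoes. Stratified sampling finds similar units and enrolls only some of them, discarding the best available matches. One can instead match the pool into groups and draw a representative sample of *groups*. The imbalance in outcome levels, per participant, is then the same as if the whole pool had been enrolled.

For Lipschitz outcomes, ordinary matched tuples suffice. Smoother outcomes pose the main difficulty. Exploiting smoothness requires cancellation among many units, and sampling destroys any cancellation between different groups. Large groups preserve it, but make the sample less representative. We construct groups of polylogarithmic size that contain all the cancellation needed for the optimal rate.

Our contributions, under the assumptions of Section 2, are as follows.

1. In Section 3, we give a recursive matching algorithm and a method for sampling its groups. Their guarantees hold for every configuration of covariates and every rational treatment probability.
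2. In Section 4, we prove the minimax rate stated in the abstract. The lower bound allows arbitrary estimators, including nonparametric regression adjustment. We also show that negatively correlated sampling, which includes fine stratification, cannot improve on $n^{-2s/v}$.
3. In Section 4.1, we give a dimension-free version for Lipschitz functions and $w\ge3$. Uniform efficiency is possible exactly when $v=o(\log N)$ and $w=o(\log n)$. We also show that for $w=v$ and $1<s<t<v/2$, representativeness and balance conflict at the critical pool size.
4. In Section 5, we show that the usual pairs-of-pairs standard errors remain asymptotically exact under a fourth moment condition.

### 1.1 Related Literature

The closest work is Cytrynbaum (2021), whose model we adopt, and Cytrynbaum (2026), who introduced minimax analysis of excess variance. The latter paper takes $N=n$. It proves a lower bound of order $n^{-2s/v}$ for the unadjusted estimator and shows that uniform efficiency requires $v=o(\log n)$. It attains the bound by matched pairs when $s\le1$ and $v\ge3$. On Sobolev classes, it attains $n^{-(2s/v)\wedge1}$ up to logarithms by kernelizing the Gram–Schmidt walk design of Harshaw et al. (2024). Our lower bound for outcome levels adapts its idea of counting isolated units.

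Yang, Qu and Li (2023) and Tian, Ren and Ma (2026) balance linear functions at both stages of a survey experiment. Choosing matched pairs from a larger set of candidates is not itself new: see Balzer, Petersen and van der Laan (2015) and Li, Dasarathy and Berisha (2025). To our knowledge, no previous work finds the optimal rate as a function of both $N$ and $n$. As in Kennedy et al. (2024), we let effects be smoother than levels.

Our merging step combines the cyclic construction of Prouhet (1851) with the differencing method of Karmarkar and Karp (1982), which Turner, Meka and Rigollet (2020) extended to vectors. Our sampling step is a version of the cube method (Deville and Tillé, 2004) with isotropic steps, as in Lovett and Meka (2015) and Bansal (2019).

## 2 Setting and Designs

The pool consists of $(\psi_i,Y_i(0),Y_i(1))$, $i\le N$, drawn iid from $P$, with $\psi_i\in[0,1]^v$. The target is $\theta=E[Y(1)-Y(0)]$. Let $T_i=1$ indicate participation and $D_i=1$ treatment. We observe every $\psi_i$, and $Y_i=Y_i(D_i)$ for participants. Fix a treatment probability $p=a/k\in(0,1)$ in lowest terms. Throughout, $k$ divides $n$ and $q=n/N\le1/2$.

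**Definition 2.1 (Design).** A *design* generates $(T_i,D_i)_{i\le N}$ from $\psi_{1:N}$ and independent randomness. It has exactly $pn$ treated and $(1-p)n$ control participants, and for every $i$,
$$P(T_i=1\mid\psi_{1:N})=q,\qquad P(D_i=1\mid T_i=1,\psi_{1:N})=p.$$
It has *negatively correlated sampling* if $P(T_i=T_j=1\mid\psi_{1:N})\le q^2$ for all $i\ne j$.

Simple random sampling and stratified sampling with any strata are negatively correlated. This covers the constant-propensity designs of Cytrynbaum (2021) without remainder groups.

**Excess Variance.** Define the conditional effect and the outcome level by
$$c(\psi)=E[Y(1)-Y(0)\mid\psi],\qquad m(\psi)=E[(1-p)Y(1)+pY(0)\mid\psi].$$
Let $\sigma_d^2(\psi)=\operatorname{Var}(Y(d)\mid\psi)$. Normalized by the number of participants, the efficient variance in Cytrynbaum (2021) is
$$V(P)=q\operatorname{Var}(c(\psi))+\sigma^2,\qquad \sigma^2=E\Big[\frac{\sigma_1^2(\psi)}{p}+\frac{\sigma_0^2(\psi)}{1-p}\Big].$$
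With $H_i=(D_i-p)/(p(1-p))$, the difference in means is $\hat\theta=n^{-1}\sum_iT_iH_iY_i$. Write $Y_i=m(\psi_i)+c(\psi_i)/H_i+\epsilon_i$, where $\epsilon_i$ has mean zero given the covariates and the design. Then
$$\hat\theta-\theta=\frac1N\sum_i(c(\psi_i)-\theta)+\frac1n\sum_iT_iH_i\epsilon_i+\frac In,\tag{2.1}$$
where the covariate imbalance is
$$I=\sum_i(T_i-q)c(\psi_i)+\sum_iT_iH_im(\psi_i).$$
Since $E[I\mid\psi_{1:N}]=0$, the terms in (2.1) are centered and uncorrelated. Hence $\hat\theta$ is unbiased and
$$n\operatorname{Var}(\hat\theta)-V(P)=E[I^2]/n.\tag{2.2}$$

**Model.** Let $\mathcal H^s_v$ contain the functions on $[0,1]^v$ whose partial derivatives of orders $0,\dots,d=\lceil s\rceil-1$ are bounded by one, and whose derivatives of order $d$ satisfy $|\partial f(x)-\partial f(y)|\le|x-y|_\infty^{s-d}$. For $1\le w\le v$, we view members of $\mathcal H^t_w$ as functions of the first $w$ covariates. Let $\mathcal P$ contain all laws with
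$$m\in\mathbb R+A\mathcal H^s_v,\qquad c\in\mathbb R+B\mathcal H^t_w,\qquad \sigma_d^2(\psi)\le1.$$
The law of $\psi$ is unrestricted. We take $A=B=1$ except in Theorem 4.3. The minimax excess risk is
$$\mathcal R(N,n)=\inf_{\text{design},\,\tilde\theta}\ \sup_{P\in\mathcal P}\big\{nE_P[(\tilde\theta-\theta)^2]-V(P)\big\},$$
where $\tilde\theta$ ranges over all estimators.

Write $\alpha=2s/v$ and $\beta=2t/w$. We assume throughout that $\alpha\ne1$ and $\beta\ne1$. Logarithms are base two. Constants $C$ depend only on $(p,s,t,v,w)$ unless stated otherwise.

## 3 Algorithm and Balance Guarantee

The design matches the pool into groups, samples groups, and assigns treatments independently across groups. A *level-$l$ cube* is a cell of the dyadic partition of $[0,1]^v$ with side $2^{-l}$. Let $L$ be the least integer with $2^{Lv}\ge N$.

**Labeled Groups.** A group $g$ is a set of units with labels $z_i\in\mathbb Z_k$. For a primitive $k$th root of unity $\omega$, define
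$$\Delta_gf=\Big(\sum_{i\in g}\omega^{jz_i}f(\psi_i)\Big)_{j=1}^{k-1},\qquad \mathcal E(f)=\sum_g|\Delta_gf|_2^2.$$
The *energy* $\mathcal E(f)$ measures how unevenly the current groups divide $f$ among their labels. To *merge* groups $g_0,\dots,g_{k-1}$, add $r$ to every label in $g_r$ and take the union $g$. Then
$$(\Delta_gf)_j=\sum_{r=0}^{k-1}\omega^{jr}(\Delta_{g_r}f)_j.\tag{3.1}$$
The coefficients sum to zero, so groups with similar imbalances cancel when merged.

If $g$ lies in a level-$l$ cube, rescale that cube to $[0,1]^v$. Let $\mu_l(g)$ list the entries of $\Delta_g$ applied to the monomials of degree less than $s$ in the rescaled coordinates. Let $\|\mu_l(g)\|$ be the largest modulus of an entry, and $M$ twice the number of entries.

**Recursive Matching.** Start from singletons labeled zero. A *pass* has $R$ rounds, a bucket size $b$ divisible by $k$, and integer resolutions $1\le e_0\le\dots\le e_L$. Let $G_0$ be the group size at the start of the pass. After $r$ rounds, call $g$ *$l$-good* if it lies in a level-$l$ cube and
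$$\|\mu_l(g)\|\le\tau_{l,r}\equiv G_0(3k/e_l)^r.$$
Round $r+1$ proceeds as follows.

1. For $l=L,L-1,\dots,0$, divide $[-\tau_{l,r},\tau_{l,r}]^M$ into $e_l^M$ equal cubical cells. Color each unbucketed $l$-good group by its level-$l$ cube and by the cell containing the real and imaginary parts of $\mu_l(g)$. While $b$ unbucketed groups share a color, put them in a bucket.
2. Bucket the other groups arbitrarily. Fewer than $b$ are left. Move their units permanently to a *remainder*, which does not count toward $\mathcal E$.
3. Order each bucket uniformly at random, and merge consecutive sets of $k$ groups.

We use three schedules.

- **S1** is one round with $b=k$ and $e_l=1$. It produces ordinary matched $k$-tuples.
- **S2** is one pass with $b=k$, $e_l=\lceil2^{\delta l}\rceil$ and $R=\lceil s/\delta\rceil$, for some $\delta>0$.
- **S3**, for $\alpha<1$, has passes $j=1,\dots,\lceil\log\log N\rceil$ with $b=k2^j$ and $e_l=2^{2^j}$. Here $R$ is the least positive integer with $2(M+1)/(2R-1)<1-\alpha$.

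Let $G$ be the final group size, and let $\bar G$ be $G$ times the largest bucket size. Group sizes grow geometrically, so the remainder has at most $\bar G$ units. We have $\bar G=k^2$ under S1, $\bar G=k^{R+1}$ under S2, and $\bar G\le C(\log N)^C$ under S3.

**Theorem 3.1 (Balance Guarantee).** *Fix any $\psi_{1:N}$ and $f\in\mathcal H^s_v$.*

1. *If $s\le1$, S1 gives $\mathcal E(f)\le C(1+N^{1-\alpha})$.*
2. *For each $\eta>0$, S2 gives $\mathcal E(f)\le C(1+N^{1-\alpha+\eta})$, for $\delta$ and $C$ depending only on $(\eta,p,s,v)$.*
3. *If $\alpha<1$, S3 gives $E[\mathcal E(f)]\le CN^{1-\alpha}$.*

Each pass of S3 balances polynomials over larger neighborhoods than the last. Random ordering within growing buckets prevents it from undoing the earlier passes.

**Sampling Groups.** Let $\mathcal T_{-1}$ be the constants. For $l\ge0$, let $\mathcal T_l$ contain the functions that are polynomials of degree less than $t$ on each level-$l$ cube of $[0,1]^w$. Start from $x_g=q$, and call $g$ *active* if $0<x_g<1$. While there are $K\ge2$ active groups, repeat these steps.

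1. Take the largest $l$ with $\dim\mathcal T_l\le K/2$. Find an orthonormal basis $(u_j)$ of the vectors supported on active groups and orthogonal to $(\sum_{i\in g}f(\psi_i))_g$ for all $f\in\mathcal T_l$.
2. Let $\lambda_j^\pm>0$ be the largest numbers for which $x\pm\lambda_j^\pm u_j$ has all coordinates in $[0,1]$. Draw $j$ with probability proportional to $1/(\lambda_j^+\lambda_j^-)$. Move to one of these two points, with probabilities that give the step mean zero.

Each step deactivates a group. At the end, enroll the groups with $x_g=1$.

**Assignment.** For each enrolled group, draw an independent uniform $U_g\in\mathbb Z_k$. Treat the units with $z_i+U_g\in\{0,\dots,a-1\}$.

It remains to handle the *loose* units, meaning those in the remainder or in the last active group $g$, if there is one. Give them probabilities $x_i=q$ and $x_i=x_g$, respectively. Since the walk preserves $\sum_gx_g$, these sum to $n-G\cdot\#\{g:x_g=1\}$, a multiple of $k$. Enroll exactly this many by systematic sampling with probabilities $x_i$, and treat a fraction $p$ of them completely at random.

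For fixed parameters, matching takes $O(N(\log N)^C)$ arithmetic operations. Sampling takes at most $N$ steps of linear algebra in dimension at most $N$.

**Theorem 3.2 (Variance Bound).** *Under each schedule this procedure is a design. For all $P\in\mathcal P$ and all $\psi_{1:N}$,*
$$\frac{E[I^2\mid\psi_{1:N}]}{n}\le\frac CN\sup_{f\in\mathcal H^s_v}E[\mathcal E(f)\mid\psi_{1:N}]+C\bar G^2\,(n^{-\beta}+n^{-1}).$$

The energy is divided by $N$ because each group enters the experiment with probability $n/N$. The factor $\bar G^2$ is the cost of sampling groups.

## 4 Minimax Theory

Let $\rho=N^{-\alpha}+n^{-\beta}+n^{-1}$ and $\gamma=(\beta\wedge1)/\alpha$. The first term of $\rho$ matches the other two at the *critical pool size* $N=n^\gamma$.

**Theorem 4.1 (Minimax Rate).** *In the setting of Section 2,*
$$C^{-1}\rho\le\mathcal R(N,n)\le C\rho\,(\log n)^C.$$
*The logarithmic factor can be removed in each of the following cases:*

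1. *$s\le1$ or $2s>v$;*
2. *$N\le n^{\gamma-\varepsilon}$ or $N\ge n^{\gamma+\varepsilon}$ for some $\varepsilon>0$, with $C$ depending also on $\varepsilon$.*

*The upper bounds are attained by the difference in means under a design from Section 3.*

The terms $N^{-\alpha}$ and $n^{-\beta}$ in the lower bound arise even for uniform covariates. The term $n^{-1}$ comes from rare covariate values.

**Theorem 4.2 (Stratified Sampling).** *For every design with negatively correlated sampling, every estimator $\tilde\theta$ and every $N\ge2n$,*
$$\sup_{P\in\mathcal P}\big\{nE_P[(\tilde\theta-\theta)^2]-V(P)\big\}\ge C^{-1}(n^{-\alpha}+n^{-\beta}+n^{-1}).$$

Suppose $\alpha<\beta\wedge1$, so that outcome levels are the bottleneck. Then fine stratification loses a polynomial factor whenever $N\ge n^{1+\varepsilon}$, and neither better assignment nor ex-post adjustment can recover it. For example, take $v=w=8$, $s=1$, $t=2$ and $N=n^2$. The minimax rate is $n^{-1/2}$, while stratified sampling cannot beat $n^{-1/4}$.

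### 4.1 Extensions

The next result lets the dimensions grow. It also covers effect heterogeneity that is small without being especially smooth.

**Theorem 4.3 (Growing Dimension).** *Let $s=t=1$, $3\le w\le v$ and $A,B\in[0,1]$, and let $k$ divide $N$. With constants depending only on $p$,*
$$\mathcal R(N,n)\asymp A^2N^{-2/v}+B^2n^{-2/w},$$
*and S1 attains this rate. With negatively correlated sampling, the lower bound holds with $N$ replaced by $n$.*

For fixed $A,B>0$, it follows that $\mathcal R\to0$ if and only if $v=o(\log N)$ and $w=o(\log n)$. Stratified sampling needs $v=o(\log n)$. Between these two thresholds for $v$, the gain from matching first is of first order.

For $s>1$, the extra factor in Theorem 4.1 cannot always be removed.

**Theorem 4.4 (Critical Pool Size).** *Let $w=v$ and $1<s<t<v/2$. If $n\to\infty$ and $N\asymp n^{t/s}$, then $\mathcal R(N,n)/\rho\to\infty$.*

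An optimally representative sample has boundedly many participants in a typical small neighborhood. So few units cannot cancel their first moments accurately enough for optimal balance. We do not determine the exact growth of $\mathcal R/\rho$ in this case.

## 5 Inference Methods

Consider the $k$-tuples formed in the first round that belong to enrolled groups. Each contains every label once, so it has exactly $a$ treated units. Let $\hat\theta_u$ be the difference in means in tuple $u$. Pair the tuples by applying S1, with $k=2$, to the covariates of one member of each. With $K$ the number of paired tuples, define
$$\hat V=\frac qK\sum_u(\hat\theta_u-\hat\theta)^2+\frac{k-q}{K}\sum_{\text{pairs }\{u,u'\}}(\hat\theta_u-\hat\theta_{u'})^2.$$
Up to normalization, this is the pairs-of-pairs estimator of Cytrynbaum (2021), which builds on Abadie and Imbens (2008) and Bai, Romano and Shaikh (2022). It remains consistent even though tuples in the same group have dependent assignments.

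**Theorem 5.1 (Inference).** *Fix $P\in\mathcal P$ with $\sigma^2>0$ and $E[Y(d)^4\mid\psi]$ bounded for $d=0,1$. Use the designs constructed for Theorem 4.1. As $n\to\infty$, for any sequence $N\ge2n$,*
$$\hat V-V(P)\overset{p}{\to}0,\qquad \sqrt{n/\hat V}\,(\hat\theta-\theta)\Rightarrow\mathcal N(0,1).$$

## 6 Recommendations for Practice

When covariates are available for the whole pool and predict levels much better than effects, our results favor matching the pool into tuples and sampling tuples. In the Lipschitz model, this improves the rate for outcome levels by the factor $(N/n)^{2/v}$ and leaves the rate for effect heterogeneity unchanged. The point estimate and the form of the standard error stay the same.

These are statements about worst-case rates. The constants for S2 and S3 grow quickly with $s$ and $v$, so S1 is the natural choice at ordinary sample sizes. The pool gives no gain in rate when effects are as large and as complex as levels. Our designs also make no use of covariates collected after enrollment.

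## Appendix A. Proofs of the Algorithm Guarantees

We condition on $\psi_{1:N}$ throughout this appendix.

**Lemma A.1 (Merging).** *For any function $f$, the conditional expectation of $\mathcal E(f)$ after a round, given the past, is at most $b/(b-1)$ times its value before the round.*

*Proof.* Fix a bucket and a coordinate $j$. Let $y_1,\dots,y_b$ be the values of $(\Delta_gf)_j$ in the bucket. Subtracting their mean leaves (3.1) unchanged and does not increase $S=\sum_r|y_r|^2$, so assume $\sum_ry_r=0$.

Let $y_{(0)},\dots,y_{(k-1)}$ be drawn without replacement. Then $E|y_{(r)}|^2=S/b$, and $E[y_{(r)}\overline{y_{(r')}}]=-S/(b(b-1))$ for $r\ne r'$. Since $\sum_{r\ne r'}\omega^{j(r-r')}=-k$,
$$E\Big|\sum_r\omega^{jr}y_{(r)}\Big|^2=\frac{kS}b+\frac{kS}{b(b-1)}=\frac{kS}{b-1}.$$
The bucket produces $b/k$ groups. Sum over them, over $j$ and over buckets. Moving groups to the remainder only lowers the energy. ∎

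**Lemma A.2 (Few Bad Groups).** *Under each schedule, after every round and for every $l\le L$, at most $b2^{lv}e_l^M$ groups fail to be $l$-good.*

*Proof.* We first show that an $l'$-good group is $l$-good for $l\le l'$. A rescaled monomial on a cube expands in the rescaled monomials of a subcube with nonnegative coefficients. Their sum is its value at the upper corner of the subcube, which is at most one. Hence $\|\mu_l(g)\|\le\|\mu_{l'}(g)\|\le\tau_{l',r}\le\tau_{l,r}$.

Now consider a bucket formed at level $l'$ in round $r+1$. Its groups share a level-$l'$ cube, and corresponding entries of their vectors $\mu_{l'}$ differ by at most $2\sqrt2\,\tau_{l',r}/e_{l'}$. The coefficients in (3.1) sum to zero, so each merged group has $\|\mu_{l'}\|\le3k\tau_{l',r}/e_{l'}=\tau_{l',r+1}$. It is therefore $l$-good for all $l\le l'$.

Suppose the claimed bound holds before the round. After level $l$ is processed, fewer than $b$ groups of each of the $2^{lv}e_l^M$ colors are unbucketed. Adding the groups that are not $l$-good, at most $2b2^{lv}e_l^M$ groups are unbucketed. Every new group that is not $l$-good is made from $k\ge2$ of these, so the bound is preserved.

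At the start of a pass, every group lying in a level-$l$ cube is $l$-good. The bound thus holds for singletons. It carries over between passes because $b$ and $e_l$ do not decrease. ∎

**Proof of Theorem 3.1.** Let $\mathcal S_l$ contain the functions that are polynomials of degree less than $s$ on each level-$l$ cube. By Taylor's theorem, there is $F_l\in\mathcal S_l$ with $\|f-F_l\|_\infty\le C2^{-ls}$. Put $f_0=F_0$ and $f_l=F_l-F_{l-1}$. Then $f_l\in\mathcal S_l$ and $\|f_l\|_\infty\le C2^{-ls}$.

Norms on polynomials of bounded degree on the unit cube are equivalent. So at the end of a pass, each $l$-good group satisfies
$$|\Delta_gh|_2\le C|g|\,(3/e_l)^R\|h\|_\infty\qquad\text{for all }h\in\mathcal S_l.\tag{A.1}$$

*Part 1.* After one round, $\Delta_g$ annihilates constants. A group in a level-$l$ cube therefore has $|\Delta_gf|_2\le k^{3/2}2^{-ls}$. Classify groups by the largest $l\le L$ for which they lie in one cube. Lemma A.2 and $2^{Lv}\ge N$ give
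$$\mathcal E(f)\le C_k\sum_{l=1}^L2^{-2ls}\min(N,2^{lv}),\tag{A.2}$$
where $C_k$ depends only on $k$. Since $2s\ne v$, this is at most $C(1+N^{1-\alpha})$.

*Part 2.* Choose $\delta\le\eta v/M$ with $v+\delta M\ne2s$. The group size is bounded and $e_l^{-R}\le2^{-ls}$. Applying (A.1) to $F_l$ and the trivial bound to $f-F_l$ gives $|\Delta_gf|_2\le C2^{-ls}$ for each $l$-good group. At most $k$ groups are not $0$-good. Classifying the others by their largest good level,
$$\mathcal E(f)\le C\Big(1+\sum_{l<L}2^{l(v+\delta M-2s)}+N2^{-2Ls}\Big)\le C(1+N^{1-\alpha+\eta}).$$

*Part 3.* Write $E_j=2^{2^j}$, and let $\mathcal E_j$ be the energy after pass $j$. The group size is then $k^{Rj}$, and $k^{2Rj}\cdot k2^j\le CE_j$. For $h\in\mathcal S_l$, bound the bad groups using Lemma A.2 and the good groups using (A.1):
$$\mathcal E_j(h)\le C\|h\|_\infty^2\big(2^{lv}E_j^{M+1}+NE_j^{1-2R}\big).$$

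Fix $l<L$ and put $y_l=N2^{-lv}>1$. Let $j$ be the first pass with $E_j^{2R-1}\ge y_l$. It exists because the last pass has $E_j\ge N$. Since $E_j=E_{j-1}^2$, minimality gives $E_j\le\max(4,y_l^{2/(2R-1)})$. With $\eta=2(M+1)/(2R-1)<1-\alpha$, we obtain
$$\mathcal E_j(f_l)\le C2^{-2ls}2^{lv}y_l^\eta=CN^{1-\alpha}y_l^{-(1-\alpha-\eta)}.$$

By Lemma A.1, all later rounds multiply the expected energy by at most $\prod_{j\ge1}(1+1/(k2^j-1))^R<\infty$. The same bound applies from the outset to $f-F_{L-1}$, whose initial energy is at most $CN2^{-2Ls}\le CN^{1-\alpha}$. The map $h\mapsto E[\mathcal E(h)]^{1/2}$ is a seminorm, so
$$E[\mathcal E(f)]^{1/2}\le CN^{(1-\alpha)/2}\Big(1+\sum_{l<L}y_l^{-(1-\alpha-\eta)/2}\Big)\le CN^{(1-\alpha)/2}.\qquad∎$$

**Lemma A.3 (Sampling).** *Let $x$ be the final state of the walk and $W(f)=\sum_g(x_g-q)\sum_{i\in g}f(\psi_i)$. For every bounded $f$, we have $E[W(f)^2]\le2G^2\|f\|_\infty^2\,n$. If $f\in\mathcal T_l$, the factor $n$ can be replaced by $\min(n,2\dim\mathcal T_l)$.*

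*Proof.* Let $\xi$ be a step taken with $K$ active groups. Given its direction $u_j$, its length has second moment $\lambda_j^+\lambda_j^-$. Its covariance given the past is therefore $\lambda\Pi$ for some scalar $\lambda$, where $\Pi=\sum_ju_ju_j^\top$ is a projection of rank at least $K/2$. With $F_g=\sum_{i\in g}f(\psi_i)$,
$$E[(\xi^\top F)^2\mid\text{past}]\le\lambda KG^2\|f\|_\infty^2\le2G^2\|f\|_\infty^2\,E[|\xi|_2^2\mid\text{past}].$$

Martingale increments are orthogonal. Over all steps, $E\sum|\xi|_2^2=\sum_g\operatorname{Var}(x_g)\le\sum_gq\le n$, which gives the first claim.

If $f\in\mathcal T_l$, then $\xi^\top F=0$ while $K\ge2\dim\mathcal T_l$, because the spaces are nested. Afterwards fewer than $2\dim\mathcal T_l$ coordinates move, each within $[0,1]$. Over those steps, $E\sum|\xi|_2^2\le2\dim\mathcal T_l$. ∎

**Proof of Theorem 3.2.** The walk is a martingale, so each unit is enrolled with probability $q$ given the groups. Labels are equally frequent within every group. Hence each participant is treated with probability $p$, and the arm sizes are exact. In particular, adding constants to $m$ and $c$ does not change $I$, and we may take $m\in\mathcal H^s_v$ and $c\in\mathcal H^t_w$. Decompose
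$$I=\sum_{g:\,x_g=1}\sum_{i\in g}H_im(\psi_i)+W(c)+\sum_{i\text{ loose}}\big[(T_i-x_i)c(\psi_i)+T_iH_im(\psi_i)\big].\tag{A.3}$$
There are at most $2\bar G$ loose units, so the last sum is at most $C\bar G$ in absolute value.

As a function of $z_i+U_g\in\mathbb Z_k$, the weight $H_i$ has mean zero and mean square $1/(p(1-p))$. Thus $H_i=\sum_{j=1}^{k-1}\hat H_j\omega^{j(z_i+U_g)}$ with $\sum_j|\hat H_j|^2=1/(p(1-p))$. Over $U_g$, the sum $\sum_{i\in g}H_im(\psi_i)$ is centered with variance $\sum_j|\hat H_j|^2|(\Delta_gm)_j|^2$. The shifts are independent and $P(x_g=1\mid\text{groups})\le q$. So the first term of (A.3) has second moment at most
$$q\,E[\mathcal E(m)]/(p(1-p)).\tag{A.4}$$

Finally, Taylor's theorem gives $c=\sum_{l\ge0}c_l$ with $c_l\in\mathcal T_l$ and $\|c_l\|_\infty\le C2^{-lt}$. Since $\dim\mathcal T_l\le C2^{lw}$ and $2t\ne w$, Lemma A.3 yields
$$E[W(c)^2]^{1/2}\le CG\sum_{l\ge0}2^{-lt}\min(n,2^{lw})^{1/2}\le CG\,(1+n^{(1-\beta)/2}).\tag{A.5}$$
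Combine the three bounds and divide by $n$. ∎

## Appendix B. Proofs of the Minimax Results

Fix a design and an estimator, and let $\mathcal X$ be their worst-case excess risk over $\mathcal P$. For a covariate law $\nu$, write $\nu f=\int f\,d\nu$.

A finite family $(\phi_j)$ is a *level family* if the sets $O_j=\{\phi_j\ne0\}$ are disjoint and $\sum_ju_j\phi_j\in A\mathcal H^s_v$ whenever all $|u_j|\le1$. An *effect family* is defined in the same way using $B\mathcal H^t_w$. In both cases $|\phi_j|\le1$.

**Lemma B.1 (Arbitrary Estimators).** *Let $\psi_i\sim\nu$. For any level family,*
$$\mathcal X\ge\frac1n\sum_jE\,\frac{(\sum_iT_iH_i\phi_j(\psi_i))^2}{\pi^2+\sum_iT_i\phi_j(\psi_i)^2}.\tag{B.1}$$
*For any effect family,*
$$\mathcal X\ge\frac1n\sum_jE\,\frac{(\sum_iT_i\phi_j(\psi_i)-n\nu\phi_j)^2}{\pi^2+\sum_iT_i\phi_j(\psi_i)^2}-\frac1{15}\sum_j\nu\phi_j^2.\tag{B.2}$$

*Proof.* Take standard normal errors in both arms. For (B.1), let $m=m_0+\sum_ju_j\phi_j$ and $c=c_0$. For (B.2), let $m=m_0$ and $c=c_0+\sum_ju_j\phi_j$. Give the $u_j$, $m_0/\kappa$ and $c_0/\kappa$ independent priors with density $\cos^2(\pi u/2)$ on $[-1,1]$. This density has Fisher information $\pi^2$ and variance $1/3-2/\pi^2<2/15$.

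The covariates and the design are independent of the parameter $\vartheta=(m_0,c_0,u)$. Given them, the $n$ outcomes follow a linear model $\mathcal N(X\vartheta,\mathrm{Id})$, and $\theta=\ell^\top\vartheta$ for a fixed vector $\ell$. Let $\Lambda$ be the diagonal information matrix of the prior. The van Trees inequality (Gill and Levit, 1995) states that the conditional Bayes risk of any estimator is at least
$$\ell^\top(X^\top X+\Lambda)^{-1}\ell=\min_{y\in\mathbb R^n}\Big\{|y|_2^2+(\ell-X^\top y)^\top\Lambda^{-1}(\ell-X^\top y)\Big\}.$$

As $\kappa\to\infty$, the penalties on the two intercept coordinates diverge. The minimum increases to the minimum subject to $\sum_iy_i=0$ and $\sum_iy_i/H_i=1$. Write $y_i=(H_i+\delta_i)/n$. The constraints say that $\delta$ sums to zero in each arm, so
$$n|y|_2^2=\frac1{p(1-p)}+\frac{|\delta|_2^2}{n}.$$

Now drop the constraints on $\delta$. The problem separates over the disjoint sets $O_j$, and
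$$\min_\delta\big\{|\delta|_2^2+\pi^{-2}(z+\delta^\top x)^2\big\}=\frac{z^2}{\pi^2+|x|_2^2}.$$
For a level family, $z=\sum_iT_iH_i\phi_j(\psi_i)$ and $x_i=\phi_j(\psi_i)$. For an effect family, $z=\sum_iT_i\phi_j(\psi_i)-n\nu\phi_j$ and $x_i=\phi_j(\psi_i)/H_i$, where $|H_i|\ge1$.

Average over the covariates and the design, using monotone convergence in $\kappa$, and subtract the prior mean of $V(P)$. This mean equals $1/(p(1-p))$ for a level family. For an effect family it is larger by at most $q(2/15)\sum_j\nu\phi_j^2$, and $q\le1/2$. ∎

**Lemma B.2 (Small Supports).** *We have $\mathcal X\ge\frac1{100}\sum_j\nu\phi_j^2$ in each of these cases:*

1. *$(\phi_j)$ is a level family with all $\nu(O_j)\le1/(2N)$;*
2. *$(\phi_j)$ is a level family with all $\nu(O_j)\le1/(2n)$, and sampling is negatively correlated;*
3. *$(\phi_j)$ is a nonnegative effect family with all $\nu(O_j)\le1/(20n)$.*

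*Proof.* Put $\bar q=1$ in case 1 and $\bar q=q$ in case 2, so that $E[T_iT_{i'}\mid\psi_{1:N}]\le q\bar q$ for $i\ne i'$. If $i$ is the only participant in $O_j$, the $j$th ratio in (B.1) is at least $\phi_j(\psi_i)^2/11$. Its expectation is therefore at least
$$\frac1{11}\sum_iE\Big[T_i\phi_j(\psi_i)^2\Big(1-\sum_{i'\ne i}T_{i'}1\{\psi_{i'}\in O_j\}\Big)\Big]\ge\frac{n\,\nu\phi_j^2}{11}\big(1-N\bar q\,\nu(O_j)\big)\ge\frac{n\,\nu\phi_j^2}{22}.$$

In case 3, let $S_1=\sum_iT_i\phi_j(\psi_i)$ and $S_2=\sum_iT_i\phi_j(\psi_i)^2$, so $ES_1=n\nu\phi_j$ and $ES_2=n\nu\phi_j^2$. Since $0\le\phi_j\le1$, we have $S_1^2\ge\max(S_2,S_2^2)$. Hence
$$\frac{(S_1-ES_1)^2}{\pi^2+S_2}\ge\frac{S_2}{\pi^2+1}-\frac{2S_1ES_1}{\pi^2}.$$
By Cauchy–Schwarz, $(ES_1)^2\le n\nu(O_j)ES_2\le ES_2/20$. The claim follows from (B.2), because $\frac1{\pi^2+1}-\frac1{10\pi^2}-\frac1{15}>\frac1{100}$. ∎

**Bump Functions.** Fix a smooth $\varphi$ with compact support in $(-1,1)^v$. Suppose $h\le1$ and the cubes $o_j+h(-1,1)^v$ are disjoint. For a small constant $\kappa_0>0$, the functions $\kappa_0h^s\varphi((\cdot-o_j)/h)$ form a level family. Indeed, any combination with coefficients in $[-1,1]$ has derivatives of order $r$ bounded by $C\kappa_0h^{s-r}$. Use $r=d$ for points more than $h$ apart and $r=d+1$ otherwise. Replacing $(s,v)$ by $(t,w)$ gives effect families. Let $\varphi_0$ be a choice of $\varphi$ with values in $[0,1]$ that equals one on $[-1/2,1/2]^v$.

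**Proof of Theorems 4.1 and 4.2.** *Lower bounds.* Let $\nu$ be uniform. Divide the cube into $r^v$ equal cells, with $r=\lceil(2N)^{1/v}\rceil$, and center a bump with shape $\varphi_0$ and $h=1/(2r)$ in each. Then $\sum_j\nu\phi_j^2\ge C^{-1}N^{-\alpha}$, and case 1 of Lemma B.2 applies. Replacing $N$ by $n$ and using case 2 gives the term $n^{-\alpha}$ in Theorem 4.2.

The same construction in the first $w$ coordinates, with $r=\lceil(20n)^{1/w}\rceil$, gives $n^{-\beta}$ by case 3. For $n^{-1}$, use one effect bump with $h=1/2$ at the center of the cube. Let $\nu$ put mass $1/(20n)$ at the center and the rest at the origin, and apply case 3 again.

*Upper bounds.* Combine (2.2) with Theorems 3.1 and 3.2. If $s\le1$, S1 has excess at most $C\rho$. If $\alpha>1$, so does S2 with $\eta=\alpha-1$.

Now let $\alpha<1$. If $N\ge n^{\gamma+\varepsilon}$, use S2 with $\eta=\alpha\varepsilon/(\gamma+\varepsilon)$. Then $N^{-\alpha+\eta}\le n^{-\alpha\gamma}=n^{-(\beta\wedge1)}$, so the excess is at most $C\rho$. If $N\le n^{\gamma+1}$, S3 has excess at most
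$$CN^{-\alpha}+C(\log n)^Cn^{-\alpha\gamma}.$$
Together with the previous case at $\varepsilon=1$, this proves the general bound. If $N\le n^{\gamma-\varepsilon}$, then $n^{-\alpha\gamma}\le N^{-\alpha}n^{-\alpha\varepsilon}$, and the first term dominates. ∎

**Proof of Theorem 4.3.** Under S1 there is no remainder, since $k$ divides $N$. No group stays active, since $\sum_gx_g=n/k$ is an integer. The last sum in (A.3) is therefore empty.

For $s=1$ and $v\ge3$, the sum in (A.2) is at most an absolute constant times $N^{1-2/v}$. Indeed, its terms are bounded by two geometric sequences that equal this value at $l=(\log N)/v$ and decay away from it with ratio at most $1/2$. For $t=1$, approximating by values at cube centers gives $\|c_l\|_\infty\le2^{1-l}$, and $\dim\mathcal T_l=2^{lw}$. The sum in (A.5) is likewise at most an absolute constant times $n^{1/2-1/w}$ for $w\ge3$. Scaling (A.4) by $A^2$ and (A.5) by $B$ gives the upper bound.

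For the lower bounds, let $\nu$ be uniform on the centers $o_j$ of the grid with $r=\lceil(2N)^{1/v}\rceil\le4N^{1/v}$ cells per side. The tents $\phi_j(x)=A(1/(2r)-|x-o_j|_\infty)_+$ form a level family with $\sum_j\nu\phi_j^2=A^2/(4r^2)$. Apply case 1 of Lemma B.2. Cases 2 and 3 give the other bounds in the same way, with $r=\lceil(2n)^{1/v}\rceil$ and $r=\lceil(20n)^{1/w}\rceil$. ∎

**Proof of Theorem 4.4.** Here $N/n\to\infty$ and $\rho\asymp N^{-\alpha}\asymp n^{-\beta}$. Fix an integer $K\ge2$ and $0<\eta<(s-1)/(vK)$.

*The covariate law.* To *$r$-split* a cube, divide it into $r^v$ equal cells and keep the concentric cube of half the side in each. Generation $K$ is the $\lceil n^{1/v}\rceil$-split of $[0,1]^v$. Generation $j<K$ is obtained by $r_j$-splitting every cube of generation $j+1$. Let $\nu$ be uniform on generation 0.

A cube $Q$ of generation $j$ has expected pool count $\lambda_j=N\nu(Q)$ and side $h_j=2^{-(K-j+1)}(\lambda_j/N)^{1/v}$. Take $r_j=\lfloor\lambda_{j+1}^{(1-\eta)/v}\rfloor$ for $1\le j<K$, and $r_0=\lfloor\lambda_1^{1/v}\rfloor$. Then $\lambda_j\to\infty$ for $j\ge1$. For large $n$, also $1\le\lambda_j\le2^v\lambda_{j+1}^\eta$ for all $j<K$.

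Call a cube of generation $K$ *crowded* if its number of participants $n_Q$ exceeds $K$.

*Case 1: in expectation, at least $n/2$ participants lie in crowded cubes.* Center an effect bump with shape $\varphi_0$ and $h=h_K$ on each cube of generation $K$. On that cube it equals a constant $\zeta\asymp n^{-t/v}$, with implied constants free of $K$. For large $n$ we have $\zeta^2K\le1$. Since $n\nu(Q)\le1$, the ratio in (B.2) for a crowded cube is at least
$$\frac{\zeta^2n_Q^2}{4(\pi^2+\zeta^2n_Q)}\ge n_Q\,\frac{\zeta^2K}{44}.$$
Hence $\mathcal X\ge(K/88-1)\zeta^2$.

*Case 2: in expectation, at least $n/2$ participants lie in uncrowded cubes.* Let $Q_j(i)$ be the cube of generation $j$ containing $\psi_i$, and let $o_j(i)$ be the first coordinate of its center. Call $i$ *generic* if
$$\Big|\sum_{i'\in S}y_{i'}\big(\psi_{i'}^{(1)}-o_{j+1}(i)\big)\Big|\ge\varepsilon_Kh_0\lambda_j^{-K}\tag{B.3}$$
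for all $j<K$, all sets $S\ni i$ of at most $K$ pool units in $Q_j(i)$, and all $y\in\{1/p,-1/(1-p)\}^S$.

Given $Q_0(i)$ and the other units, $\psi_i^{(1)}$ is uniform on an interval of length $h_0$. Since $|y_i|\ge1$, each inequality fails with probability at most $2\varepsilon_K\lambda_j^{-K}$. For each $j$, the expected number of pairs $(S,y)$ is at most $2^K\sum_{r<K}\lambda_j^r/r!\le3\cdot2^K\lambda_j^K$. So for a small $\varepsilon_K>0$ depending only on $K$, a unit is generic with probability at least $3/4$.

Inclusion probabilities equal $q$ given the covariates, so the expected number of nongeneric participants is at most $n/4$. In expectation, then, at least $n/4$ participants are generic and lie in uncrowded cubes.

For each such $i$, the participant counts in $Q_0(i)\subset\dots\subset Q_K(i)$ are $K+1$ nondecreasing integers between 1 and $K$. Thus $Q_j(i)$ and $Q_{j+1}(i)$ contain the same participants for some $j<K$. One fixed $j$ works for at least $n/(4K)$ such participants in expectation. They occupy at least $n/(4K^2)$ cubes of generation $j+1$ in expectation.

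Center a level bump with shape $\varphi(x)=x^{(1)}\varphi_0(x)$ and $h=h_{j+1}$ on every cube of that generation. By (B.1) and (B.3), with constants $C_K$ depending also on $K$,
$$\mathcal X\ge C_K^{-1}h_{j+1}^{2s-2}h_0^2\lambda_j^{-2K}\ge C_K^{-1}N^{-\alpha}\lambda_{j+1}^{2(s-1)/v-2K\eta}.$$
The last factor tends to infinity for each of the $K$ possible values of $j$.

Every design falls in one of the two cases. Therefore $\liminf\mathcal R/\rho\ge C^{-1}(K/88-1)$ for every $K>88$, with $C$ free of $K$. ∎

## Appendix C. Inference

**Proof of Theorem 5.1.** The designs have $\bar G\le C(\log n)^C$ and $E[I^2]=o(n)$. We first claim that for any bounded measurable $f(\psi,d)$,
$$\frac1n\sum_iT_if(\psi_i,D_i)\overset p\to E[\bar f(\psi)],\qquad\bar f=pf(\cdot,1)+(1-p)f(\cdot,0).\tag{C.1}$$
The loose units contribute $O(\bar G/n)$. The shifts are independent, so replacing $f$ by $\bar f$ in enrolled groups causes a centered error with variance $O(G/n)$. Lemma A.3 gives $W(\bar f)/n=o_p(1)$. What remains is the pool average of $\bar f$, which proves (C.1).

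Given the covariates and the design, the $\epsilon_i$ are independent and centered, with bounded fourth moments. By (C.1), the conditional variance of $n^{-1/2}\sum_iT_iH_i\epsilon_i$ tends to $\sigma^2$ in probability. By Lyapunov's theorem, its conditional characteristic function converges in probability to that of $\mathcal N(0,\sigma^2)$.

The first term of (2.1) is a function of the covariates and obeys the ordinary central limit theorem. Along any subsequence on which $q$ converges, the first two terms of (2.1), scaled by $\sqrt n$, thus have independent normal limits. The third is negligible. Hence $\sqrt{n/V(P)}\,(\hat\theta-\theta)\Rightarrow\mathcal N(0,1)$.

For the variance estimator, let $\psi_u$ be the covariate of the chosen member of tuple $u$, and put $\xi_u=k^{-1}\sum_{i\in u}H_i\epsilon_i$. The parameters $b$ and $e_l$ of the first round do not grow with $N$. By Lemma A.2, for each fixed $l$, all but $O(1)$ tuples, and all but $O(1)$ pairs of tuples, lie within a level-$l$ cube. The functions $m$ and $c$ are bounded and uniformly continuous, and $\sum_{i\in u}H_i=0$. It follows that
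$$\frac1K\sum_u\big(\hat\theta_u-c(\psi_u)-\xi_u\big)^2\to0,\qquad\frac1K\sum_{\text{pairs}}\big(c(\psi_u)-c(\psi_{u'})\big)^2\to0.$$

The $\xi_u$ are conditionally independent and centered, with bounded fourth moments, and $K=n/k-O(\bar G)$. Conditional Chebyshev, uniform continuity and (C.1) give
$$\frac1K\sum_u\xi_u^2\overset p\to\frac{\sigma^2}k,\qquad\frac1K\sum_u(c(\psi_u)-\theta)^2\overset p\to\operatorname{Var}(c(\psi)).$$
The averages of the cross terms $\xi_u\xi_{u'}$ and $\xi_u(c(\psi_u)-\theta)$ are $o_p(1)$, again by conditional Chebyshev. Since $\hat\theta\overset p\to\theta$,
$$\hat V=q\Big(\operatorname{Var}(c(\psi))+\frac{\sigma^2}k\Big)+(k-q)\frac{\sigma^2}k+o_p(1)=V(P)+o_p(1).$$
As $V(P)\ge\sigma^2>0$, Slutsky's theorem completes the proof. ∎
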